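# A uniqueness theorem for effective sample sizes with several parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The prior-based Bayesian information criterion (PBIC) gives each parameter its own effective sample size, but these sizes change when the model is recoded. We ask which definitions avoid this. For independent observations, we take a definition to be a rule that turns their Fisher information matrices into one matrix of unit information. We impose five conditions on the rule: invariance, separate treatment of separate parameters, consistency under pooling, existence of limits, and no increase when weak observations are added. For one parameter, a continuum of rules qualifies. We prove that for two or more parameters exactly one does, namely the matrix of least determinant that dominates the information of every observation. The resulting effective sample sizes lie between 1 and $n$, and they equal the group sizes in the group means problem however it is coded. Kish's formula, which was suggested with PBIC as a general definition, has no multiparameter extension satisfying even the first four conditions. For normal linear models with known variances we obtain an invariant, closed-form version of PBIC.

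**KEYWORDS**

Bayes factors; D-optimal design; effective sample size; invariance; Löwner ellipsoid; model selection; unit information.

## 1. Background

### 1.1. *Effective sample sizes in PBIC*

Consider $n$ independent observations whose distributions depend on $\theta\in\mathbb R^p$. Let $F_i$ be the expected information matrix of the $i$th observation, evaluated at the mle if it depends on $\theta$, and let $\mathcal I=\sum_i F_i$. In the linear model $Y_i\sim N(x_i^t\theta,\sigma_i^2)$ we have $F_i=x_ix_i^t/\sigma_i^2$.

The penalty $p\log n$ of BIC [21] corresponds to a prior that carries the unit information $\mathcal I/n$ [12]. Bayarri, Berger, Jang, Ray, Pericchi and Visser [4] observed that a single $n$ is often inadequate, and their criterion PBIC uses $\sum_j\log(1+n_j^e)$ instead. Each $n_j^e$ is a ratio of total information to unit information. Once a unit information matrix $U$ has been chosen, we may therefore put

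$$n_1^e,\dots,n_p^e=\text{the eigenvalues of }U^{-1}\mathcal I. \tag{1}$$

Two definitions of effective sample size appear in [4]. They are built on the matrices

$$U_{\max}=\operatorname{diag}\Big\{\max_i (F_i)_{jj}\Big\},\qquad U_{\rm Kish}=\operatorname{diag}\Big\{\sum_i (F_i)_{jj}^2\Big/\sum_i (F_i)_{jj}\Big\}. \tag{2}$$

The first is TESS, due to Berger, Bayarri and Pericchi [6]. In a linear model it assigns to $v^t\theta$ the size $|v|^2/(v^tU_{\max}^{1/2}\mathcal I^{-1}U_{\max}^{1/2}v)$, and PBIC uses it with $v$ an eigenvector of $\mathcal I$. The second, $\mathcal I_{jj}/(U_{\rm Kish})_{jj}$, is Kish's formula [14], applied after a rotation of coordinates. It is offered tentatively in [4, Section 3.2], where the problem of a general definition is left open.

### 1.2. *Problems with the existing definitions*

**Problem 1. The sizes depend on the coding.**

**Example 1.1 (Two groups).** Take two groups of $r$ normal observations with variance 1, and treat both mean parameters as specific to the model.

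- With design rows $(1,0)$ and $(0,1)$, both definitions give the sizes $r,r$.
- With rows $(1,1)$ and $(1,-1)$, both give $2r,2r$.
- With rows $(1,0)$ and $(1,1)$, we have $U_{\max}=\mathrm{Id}$, so TESS gives the eigenvalues of $\mathcal I$. These are $r(3\pm\sqrt5)/2$, or about $2.62r$ and $0.38r$.

All three designs describe the same experiment.

**Problem 2. The sizes can leave the range $[1,n]$.**

In the third coding, $2.62r$ exceeds $n=2r$, so the range stated in [4, Section 3.1] can fail when $p\ge2$. When $r=1$ the other size is below 1. The prior underlying PBIC is then undefined, since it needs $n_j^e\ge1$.

**Problem 3. There are many formulas for a single parameter.**

**Example 1.2.** Let $p=1$, let the informations be $t_1,\dots,t_n$, and put $w_i=t_i/\sum_l t_l$. For $\alpha>1$, the unit

$$M_\alpha=\Big(\sum_i t_i^\alpha\Big/\sum_i t_i\Big)^{1/(\alpha-1)}\quad\text{gives}\quad n^e=\Big(\sum_i w_i^\alpha\Big)^{1/(1-\alpha)}. \tag{3}$$

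Kish's formula is the case $\alpha=2$, and TESS is the limit $M_\infty=\max_i t_i$. The choice matters. If one observation has information $\sqrt n$ and the rest have information 1, the two sizes are asymptotic to $n/2$ and $\sqrt n$.

This raises our question: *which one-parameter formulas extend to a coherent definition that does not depend on the coding, and in how many ways?* Under the five conditions of Section 2, only TESS extends, and it does so in exactly one way.

### 1.3. *Related work*

Sample sizes adapted to particular linear and mixed models are studied in [20, 7, 6]. Deriving a model selection prior from a list of requirements follows the approach of [3].

For scalar weights, the sizes in (3) are exponentials of Rényi entropies. Their axiomatics are well developed [8, 15, 18, 17] and lead to families of solutions. In our problem the weights are matrices, and the family collapses to one member.

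Incomparable symmetric matrices have no least upper bound [11], but have many minimal ones [22, 9]. The bound of least determinant corresponds to the Löwner ellipsoid [10], which is dual to D-optimal design [13, 23]. The closest result known to us is that of Allamigeon, Gaubert, Goubault, Putot and Stott [1]: for *two* ellipsoids, this is the only invariant choice of a minimal upper bound. Our theorem covers any number of matrices. It also assumes neither that the unit is an upper bound nor that it is minimal in any sense; both facts are conclusions. One step of the proof borrows Nash's device [19] of comparing a given problem with a symmetric one.

### 1.4. *Overview of the paper*

Section 2 states the conditions and the uniqueness theorem, and Section 3 proves it. Section 4 describes the resulting effective sample sizes. Section 5 gives the invariant criterion for the normal linear model. The Appendix examines what happens when a condition is dropped. Observations are assumed independent throughout.

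## 2. The Löwner solution

### 2.1. *Designs and the Löwner matrix*

Write $A\preceq B$, and say that $B$ *dominates* $A$, if $B-A$ is nonnegative definite. For positive definite $B$, the relation $zz^t\preceq B$ is equivalent to $z^tB^{-1}z\le1$.

Fix $p$ and an integer $k$ with $1\le k\le p$. A *design* is a finite unordered list $\mathcal X=(F_1,\dots,F_n)$ of nonnegative definite $p\times p$ matrices, each of rank at most $k$, whose sum is positive definite. The case $k=1$ is that of linear models, and $k=p$ imposes no restriction. We write $\uplus$ for joining lists, $\mathcal X^N$ for $N$ copies of $\mathcal X$, and $T\mathcal XT^t$ for the list of the $TF_iT^t$. A *rule* assigns a positive definite matrix $U(\mathcal X)$, called the *unit*, to every design.

We use the following form of John's theorem [10, 2].

**Result 2.1.** *Let $\mathcal K$ be a compact set of nonnegative definite matrices, some finite sum of which is positive definite. Among the matrices dominating all members of $\mathcal K$, exactly one, $L=L(\mathcal K)$, has least determinant. Moreover, there are finitely many vectors $z_r$ and numbers $c_r>0$ such that*

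$$L=\sum_r c_rz_rz_r^t,\qquad \sum_r c_r=p,\qquad z_r^tL^{-1}z_r=1, \tag{4}$$

*and each $z_rz_r^t$ is dominated by some member of $\mathcal K$.*

This is the usual theorem applied to the convex hull of the ellipsoids $\{z:zz^t\preceq F\}$, $F\in\mathcal K$. The contact points $z_r$ are extreme points of the hull, so each lies in one of these ellipsoids. We call $L(\mathcal X)$ the *Löwner matrix* of the design $\mathcal X$.

### 2.2. *Five conditions*

**(C1) Invariance.** $U(T\mathcal XT^t)=T\,U(\mathcal X)\,T^t$ for every invertible $T$.

**(C2) Separate parameters.** There is a function $M$ on nonempty finite lists of positive numbers, with $M(t)=t$ on lists of length one, such that

$$U(\mathcal X)=\operatorname{diag}\{M(\tau_1),\dots,M(\tau_p)\}$$

whenever all the $F_i$ are diagonal. Here $\tau_j$ lists the positive numbers among $(F_1)_{jj},\dots,(F_n)_{jj}$.

**(C3) Pooling.** If $U(\mathcal X)=U(\mathcal Y)$, then $U(\mathcal X\uplus\mathcal Y)=U(\mathcal X)$.

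**(C4) Limits.** Suppose that the empirical distribution of the matrices in $\mathcal X_m$ converges weakly to a distribution with positive definite mean. Suppose also that the set of matrices occurring in $\mathcal X_m$ converges to a compact set in the Hausdorff metric. Then $U(\mathcal X_m)$ converges.

**(C5) Weak observations.** If $U(\mathcal X)$ dominates every member of a list $\mathcal Y$ of further observations, then $U(\mathcal X\uplus\mathcal Y)\preceq U(\mathcal X)$.

Condition (C2) expresses the group means argument of [4]: observations on one group have no bearing on the unit for another. It leaves the one-parameter formula $M$ unspecified.

Condition (C4) asks the prior to settle down when the design does, in the spirit of the intrinsic prior criterion of [3]. It permits the rule to depend both on frequencies and on extreme observations. The limiting set is allowed to be larger than the support of the limiting distribution.

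Each of the three matrices of Section 1.1 meets four of the conditions. The unit $\mathcal I/n$ of BIC fails only (C2), and the two matrices in (2), taken in fixed coordinates, fail only (C1). This is checked in the Appendix.

**Theorem 2.2.** *Let $1\le k\le p$.*

*(a) If $p=1$, every $M_\alpha$ with $1<\alpha\le\infty$ satisfies (C1)–(C5).*

*(b) If $p\ge2$, exactly one rule satisfies (C1)–(C5), namely $U(\mathcal X)=L(\mathcal X)$.*

*(c) If $p\ge2$ and a rule satisfies (C1)–(C4), then $M(\tau)$ depends only on the set of values in $\tau$, and not on their multiplicities. In particular $M\ne M_\alpha$ for $1<\alpha<\infty$.*

## 3. Proof of the theorem

### 3.1. *The Löwner matrix satisfies the conditions*

A congruence preserves $\preceq$ and multiplies all determinants by the same constant, which gives (C1). If the $F_i$ are diagonal, uniqueness shows that $L$ is unchanged by sign changes of the coordinates. Hence $L$ is diagonal, and (C2) holds with $M=\max$.

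If $L(\mathcal X)$ dominates every member of $\mathcal Y$, it remains feasible after the constraints from $\mathcal Y$ are added, so $L(\mathcal X\uplus\mathcal Y)=L(\mathcal X)$. This gives (C3) and (C5).

For (C4), let $\mathcal K$ be the limiting set. For each $\epsilon>0$, the matrix $L(\mathcal K)+\epsilon\,\mathrm{Id}$ dominates all members of $\mathcal X_m$ when $m$ is large. Thus $\limsup|L(\mathcal X_m)|\le|L(\mathcal K)|$. Also, $L(\mathcal X_m)$ dominates the average of $\mathcal X_m$, which has a positive definite limit. These two facts show that the sequence $L(\mathcal X_m)$ is bounded. Any limit point dominates $\mathcal K$ and has determinant at most $|L(\mathcal K)|$. By uniqueness,

$$L(\mathcal X_m)\to L(\mathcal K). \tag{5}$$

This proves existence in (b), and (a) for $\alpha=\infty$. For finite $\alpha$, note that $M_\alpha^{\alpha-1}$ is the average of the $t_i^{\alpha-1}$ with weights $t_i$. All five conditions follow directly from this.

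### 3.2. *Two lemmas*

From now on $p\ge2$ and $U$ satisfies (C1)–(C4). Interlacing two sequences in (C4) shows that

$$\text{sequences with the same limiting distribution and limiting set have the same limiting unit.} \tag{6}$$

For a list $\tau$ of positive numbers and a unit vector $x$, let $\tau[x]$ be the list of matrices $txx^t$, $t\in\tau$. For positive definite $C$, put $\ell_C(x)=1/(x^tC^{-1}x)$.

**Lemma 3.1.** *The function $M$ has the following properties.*

*(i) $M(s\tau)=sM(\tau)$ for $s>0$, and $M(\tau^N)=M(\tau)$.*

*(ii) If two sequences of lists in a compact subset of $(0,\infty)$ have the same limiting distribution and the same limiting set of values, then $M$ has the same limit along both. In particular, $M$ is continuous in the entries of a list.*

*(iii) If (C5) holds and $0<w\le M(\tau)$, then $M(\tau\uplus(w))\le M(\tau)$.*

**Proof.** The design $\tau[e_1]\uplus\dots\uplus\tau[e_p]$ has unit $M(\tau)\,\mathrm{Id}$. Apply (C1), (C3), (6) and (C5) to designs of this form. □

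**Lemma 3.2.** *Let $x_1,\dots,x_p$ be unit vectors with $x_j^tC^{-1}x_l=0$ for $j\ne l$, and suppose that $M(\tau_j)=\ell_C(x_j)$ for each $j$. Then $\tau_1[x_1]\uplus\dots\uplus\tau_p[x_p]$ has unit $C$.*

**Proof.** Let $T$ have columns $x_j$. By (C1) and (C2), the unit is $T\operatorname{diag}\{\ell_C(x_j)\}T^t$. This equals $C$, because $T^tC^{-1}T=\operatorname{diag}\{1/\ell_C(x_j)\}$. □

We call such a design a *$C$-frame*. By (C3), any design obtained by joining $C$-frames has unit $C$.

### 3.3. *Uniqueness*

The first two steps take place in the plane $P$ spanned by $e_1$ and $e_2$. Put $u_\pm=(e_1\pm e_2)/\sqrt2$. The remaining coordinates are filled by the list $\mathcal J=(e_3e_3^t,\dots,e_pe_p^t)$, which is empty if $p=2$.

**Step 1. $M$ ignores multiplicities.** If it did not, we could build two sequences of designs with the same limits and different units, as follows.

Suppose that $\tau_0$ and $\tau_1$ have the same set of values $S$, and that $M(\tau_0)<M(\tau_1)$. Let $V$ be the set of all $M(\tau)$ for which $\tau$ has set of values $S$. We first show that $V$ is dense in $[M(\tau_0),M(\tau_1)]$.

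Otherwise $V$ misses some subinterval $(\gamma,\gamma')$. As $j$ runs from 0 to $N$, the number $M(\tau_0^{N-j}\uplus\tau_1^{j})$ goes from $M(\tau_0)$ to $M(\tau_1)$. So it is at most $\gamma$ at some $j_N$ and at least $\gamma'$ at $j_N+1$. Along a subsequence on which $j_N/N$ converges, this contradicts Lemma 3.1(ii).

After rescaling $S$, we may therefore assume that $V$ is dense in some interval $[1-\delta,1+\delta]$, and that $M(\tau_*)=1$ for a list $\tau_*$ with set of values $S$. By density and a slight rescaling, for each $\ell$ in this interval and each $m\ge1$ there is a list $\tau_{\ell,m}$ with $M(\tau_{\ell,m})=\ell$ whose set of values is within Hausdorff distance $1/m$ of $S$.

Choose $a\ne c$ in the interval with $1/a+1/c=2$, and let $C=\operatorname{diag}\{a,c,1,\dots,1\}$. Let $D$ be either $\mathrm{Id}$ or $C$. In both cases $\ell_D(u_\pm)=1$, and $\ell_D(x)\in[1-\delta,1+\delta]$ for all unit vectors $x\in P$. For such $x$, let $x^D\in P$ be a unit vector with $x^tD^{-1}x^D=0$.

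Form $\mathcal X_m^D$ by joining the $D$-frames

$$\tau_{\ell_D(x),m}[x]\ \uplus\ \tau_{\ell_D(x^D),m}[x^D]\ \uplus\ \mathcal J,$$

where $x$ runs over $m$ equally spaced unit vectors of $P$, with the two further $D$-frames

$$\tau_*^N[u_\pm]\ \uplus\ \tau_{\ell_D(u_\pm^D),m}[u_\pm^D]\ \uplus\ \mathcal J^N.$$

Take $N$ so large that the lists repeated $N$ times make up a fraction at least $1-1/m$ of the whole. Then $U(\mathcal X_m^D)=D$ for every $m$.

The empirical distribution of $\mathcal X_m^D$ tends to that of $\tau_*[u_+]\uplus\tau_*[u_-]\uplus\mathcal J^2$, whose mean is positive definite. Its set of matrices tends to

$$\{txx^t:\ t\in S,\ x\in P,\ |x|=1\}\cup\mathcal J.$$

Neither limit depends on $D$, so (6) gives $C=\mathrm{Id}$, a contradiction. Since $M_\alpha(1,2)\neq M_\alpha(1,2,2)$ for finite $\alpha$, part (c) is proved.

For the remaining steps we also assume (C5), and we regard $M$ as a function of finite sets.

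**Step 2. $M$ is the maximum.** Suppose not. We will construct a design whose unit grows in one direction when weak observations are added.

Scale a counterexample so that its largest element is 1, and build it up from $\{1\}$ one element at a time. This gives a set $S$ with $\max S=M(S)=1$, and a number $w_*<1$ with $M(S\cup\{w_*\})\ne1$. The function $f(w)=M(S\cup\{w\})$ is continuous, and $f(1)=1$. By Lemma 3.1(iii), $f\le1$ on $(0,1]$.

Let $w_0$ be the smallest $w\in[w_*,1]$ with $f(w)=1$, and put

$$S_0=S\cup\{w_0\},\qquad g(w)=M(S_0\cup\{w\}).$$

Then $g(w_0)=M(S_0)=1$. We claim that $g<1$ on some interval $[w_1,w_0)$. If $w_0=1$, this holds because $g=f$. If $w_0<1$, then $w_0\le f(w)<1$ for $w$ slightly below $w_0$, and Lemma 3.1(iii) gives $g(w)\le f(w)<1$.

Put $c=g(w_1)<1$, and define

$$C=\operatorname{diag}\{1,c,1,\dots,1\},\qquad v_\pm=\frac{e_1\mp ce_2}{\sqrt{1+c^2}}.$$

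Then $u_\pm^tC^{-1}v_\pm=0$, and

$$h:=\ell_C(u_\pm)=\frac{2c}{1+c}\in(c,1),\qquad h':=\ell_C(v_\pm)=\frac{1+c^2}{1+c}<1.$$

Choose $w_2\in(w_1,w_0)$ with $g(w_2)>h$. Next take $w\in(w_2,w_0)$, and put $S_1=S_0\cup\{w\}$ and $b=M(S_1)$. By continuity, if $w$ is close enough to $w_0$, then

$$\max\{w_2,h'\}<b<1,\qquad M(S_1\cup\{w_1\})<h<M(S_1\cup\{w_2\}). \tag{7}$$

Hence $M(S_1\cup\{w_3\})=h$ for some $w_3\in(w_1,w_2)$.

Now consider the design

$$\mathcal X=S_0[e_1]\uplus S_0[e_2]\uplus S_1[u_+]\uplus S_1[u_-]\uplus\mathcal J^3.$$

It is unchanged by the rotation of $P$ through $90^\circ$ that fixes $P^\perp$. By (C1), $U(\mathcal X)$ is therefore block diagonal with a scalar block on $P$. So it is also unchanged by the rotation $R$ of $P$ through $45^\circ$, and (C1) and (C3) give $U(\mathcal X)=U(\mathcal X\uplus R\mathcal XR^t)$.

In this pooled design, each of the directions $e_1,e_2,u_+,u_-$ carries the set of values $S_1$. It splits into two frames, one using $e_1,e_2$ and one using $u_+,u_-$. Thus

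$$U(\mathcal X)=\operatorname{diag}\{b,b,1,\dots,1\}.$$

Add to $\mathcal X$ the five matrices $w_1e_2e_2^t$, $w_3u_\pm u_\pm^t$ and $h'v_\pm v_\pm^t$. By (7), $U(\mathcal X)$ dominates each of them. The enlarged design consists of the three $C$-frames

$$S_0[e_1]\uplus(S_0\cup\{w_1\})[e_2]\uplus\mathcal J\qquad\text{and}\qquad (S_1\cup\{w_3\})[u_\pm]\uplus\{h'\}[v_\pm]\uplus\mathcal J,$$

so its unit is $C$. By (C5), $C\preceq U(\mathcal X)$. Comparing the first diagonal entries gives $1\le b$, contrary to (7). Hence $M=\max$.

**Step 3. The unit dominates every observation.** By (C1) we may assume that $U(\mathcal X)=\mathrm{Id}$. Let $t_*$ be the largest eigenvalue occurring among $F_1,\dots,F_n$. We show that $t_*=1$.

Form $\mathcal X^\sharp$ by replacing each $F_i$ with $p$ diagonal matrices, which carry the eigenvalues of $F_i$ in their $p$ cyclic orders. By (C2) and Step 2, $U(\mathcal X^\sharp)=t_*\mathrm{Id}$.

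Let $R_1,R_2,\dots$ be a sequence of orthogonal matrices that is equidistributed for Haar measure, and hence dense. By (C1) and (C3), the designs

$$\biguplus_{j\le m}R_j\mathcal XR_j^t\qquad\text{and}\qquad\biguplus_{j\le m}R_j\mathcal X^\sharp R_j^t$$

have units $\mathrm{Id}$ and $t_*\mathrm{Id}$. For both sequences, the limiting distribution is the law of $RF_iR^t$, with $R$ Haar distributed and $i$ uniform. Its mean is a positive multiple of $\mathrm{Id}$. For both, the limiting set is the union of the orbits of the $F_i$. So $t_*=1$ by (6).

**Step 4. The unit dominates the Löwner matrix.** Put $A=L(\mathcal X)$ and $B=U(\mathcal X)$. By Step 3, the vectors in (4) satisfy $z_r^tB^{-1}z_r\le1$, and so $\operatorname{tr}(B^{-1}A)\le p$.

Every symmetric matrix has constant diagonal in some orthonormal basis. To find one, choose a unit vector at which the quadratic form equals the mean eigenvalue, and repeat in its orthogonal complement. Let $q_1,\dots,q_p$ be such a basis for $A^{1/2}B^{-1}A^{1/2}$. Put $y_j=A^{1/2}q_j$ and $\mathcal E=(y_1y_1^t,\dots,y_py_p^t)$. Then

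$$y_j^tB^{-1}y_j=\operatorname{tr}(B^{-1}A)/p\le1,$$

so $B$ dominates every member of $\mathcal E$. Also $U(\mathcal E)=A$, by (C1) and (C2).

Let $D=U(\mathcal X\uplus\mathcal E)$. Applying (C5) to $\mathcal X$ gives $D\preceq B$, and applying it to $\mathcal E$ gives $D\preceq A$. By Step 3, $D$ dominates every member of $\mathcal X$, so $|D|\ge|A|$. Hence $D=A$, and

$$L(\mathcal X)\preceq U(\mathcal X)\quad\text{for every design }\mathcal X. \tag{8}$$

**Step 5. Equality.** Assume again that $U(\mathcal X)=\mathrm{Id}$. Since $t_*=1$ in Step 3, there are $F\in\mathcal X$ and a unit vector $v$ with $Fv=v$. Choose orthogonal matrices $R_1,\dots,R_p$ such that the vectors $R_jv$ span $\mathbb R^p$. They can be taken arbitrarily close to $\mathrm{Id}$.

The design $\mathcal Z=\biguplus_jR_j\mathcal XR_j^t$ has unit $\mathrm{Id}$, so (8) gives

$$R_jFR_j^t\preceq L(\mathcal Z)\preceq\mathrm{Id}.$$

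The nonnegative quadratic form $\mathrm{Id}-L(\mathcal Z)$ therefore vanishes at each $R_jv$, and hence $L(\mathcal Z)=\mathrm{Id}$. Letting all $R_j\to\mathrm{Id}$ and using (5), we obtain $L(\mathcal X)=\mathrm{Id}=U(\mathcal X)$. This completes the proof of Theorem 2.2. □

## 4. The resulting effective sample sizes

From now on, the $n_j^e$ are defined by (1) with $U=L$. By (C1) they do not depend on the coding. They are also unchanged by a smooth nonlinear reparametrization, since this acts on all the $F_i$ by one congruence.

Parameters common to all models can be removed first, as in [4]. Partition $\mathcal I$ with the common parameters in the second block, and let $G=(\mathrm{Id},\,-\mathcal I_{12}\mathcal I_{22}^{-1})$. Replace each $F_i$ by $GF_iG^t$. These matrices sum to

$$\Sigma^{-1}=\mathcal I_{11}-\mathcal I_{12}\mathcal I_{22}^{-1}\mathcal I_{21}.$$

If one parameter remains, then $n^e=\sum_it_i/\max_it_i$ with $t_i=GF_iG^t$, which in a linear model is TESS. In particular, the sizes found in [4] for simple linear regression and for Findley's example are retained.

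**Proposition 4.1.** *For every design,*

$$1\le n_j^e\le n\qquad\text{and}\qquad\sum_jn_j^e\le\sum_i\operatorname{rank}F_i.$$

*If $\eta=\max_i\lambda_{\max}(\mathcal I^{-1}F_i)$, which in a linear model is the largest leverage, then*

$$\frac1{p\eta}\le\min_jn_j^e\le\frac1\eta.$$

**Proof.** Choose coordinates in which $L=\mathrm{Id}$. Then $F_i\preceq\mathrm{Id}$, so $\mathcal I\preceq n\,\mathrm{Id}$ and $\operatorname{tr}\mathcal I\le\sum_i\operatorname{rank}F_i$.

Assign each $z_r$ in (4) to an index $i$ with $z_rz_r^t\preceq F_i$. Since $|z_r|=1$ and $F_i\preceq\mathrm{Id}$, we have $F_iz_r=z_r$. Let $H_i$ be the sum of the terms $c_rz_rz_r^t$ assigned to $i$. Then $H_i\preceq\mathrm{Id}$, and $F_i$ acts as the identity on the range of $H_i$, so $H_i\preceq F_i$. Summing over $i$ gives $\mathrm{Id}\preceq\mathcal I$, that is, $n_j^e\ge1$.

Finally, $F_i\preceq\mathrm{Id}\preceq\mathcal I/\min_jn_j^e$ gives $\eta\le1/\min_jn_j^e$. In the other direction, (4) gives $\sum_j1/n_j^e=\sum_rc_rz_r^t\mathcal I^{-1}z_r\le p\eta$. □

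Thus in a linear model the $p$ sizes add up to at most $n$. They are also easy to compute there: $L=p\sum_i\omega_iF_i$, where the probability vector $\omega$ maximizes $|\sum_i\omega_iF_i|$ [13]. This is the D-optimal design on the observed covariates, and standard algorithms apply [23].

**Example 4.2 (Identically distributed observations).** If all the $F_i$ are equal, then $L=F_1$ and every $n_j^e$ equals $n$, as in BIC.

**Example 4.3 (Group means with unknown variance).** Take $g$ normal groups of sizes $r_1,\dots,r_g$, with parameter $(\mu_1,\dots,\mu_g,\log\sigma^2)$. The $F_i$ are diagonal, and $L=\operatorname{diag}\{\sigma^{-2},\dots,\sigma^{-2},1/2\}$. The sizes are $r_1,\dots,r_g$ and $\sum_jr_j$. These agree with the values argued for informally in [4, Example 1.2], and they now hold in every coding.

**Example 4.4 (A straight line).** Let the design rows be $(1,x_i)$, with variance 1 and both coefficients specific to the model. Suppose that $\sum_ix_i=0$, $\min_ix_i=-1$ and $\max_ix_i=1$. The two extreme observations alone have Löwner matrix $2\,\mathrm{Id}$, and this dominates all the others. The sizes are therefore $n/2$ and $\sum_ix_i^2/2$.

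**Example 4.5 (Orthogonal designs).** Let the rows $x_i$ lie in $\{-1,1\}^p$, with variance 1 and $\mathcal I=n\,\mathrm{Id}$. The matrix $p\,\mathrm{Id}$ dominates every $F_i$. Any dominating $U$ satisfies $\operatorname{tr}U^{-1}=n^{-1}\sum_ix_i^tU^{-1}x_i\le1$, and hence $|U|\ge p^p$. So $L=p\,\mathrm{Id}$ and $n_j^e=n/p$.

TESS gives $n$ here. Some disagreement is unavoidable, because Example 1.1 shows that no invariant definition can give both $n$ for orthogonal designs and $r$ for group means.

## 5. An invariant PBIC for the linear model

### 5.1. *The expression*

Let $Y=X^*\alpha+X\beta+\varepsilon$, where $(X^*,X)$ has full column rank, $\beta\in\mathbb R^p$, and the errors are independent and normal with known variances. The common parameter $\alpha$ receives a constant prior density. Let $\Sigma$ and $L$ be computed for $\beta$ as in Section 4.

PBIC uses a product of heavy-tailed priors along eigenvectors, and such a product depends on the choice of basis when eigenvalues are tied. We use instead the multivariate form of Berger's robust prior [5], with $L^{-1}$ as its scale:

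$$\pi(\beta)=\int_0^1N\Big(\beta\ \Big|\ 0,\ \frac{L^{-1}+\Sigma}{2\lambda}-\Sigma\Big)\frac{d\lambda}{2\sqrt\lambda}. \tag{9}$$

**Proposition 5.1.** *In this model, (9) is a proper prior for every design. Let $v=\widehat\beta^t(L^{-1}+\Sigma)^{-1}\widehat\beta$. The Bayes factor against $\beta=0$ is given exactly by*

$$-2\log B_{10}=-\widehat\beta^t\Sigma^{-1}\widehat\beta+\sum_{j=1}^p\log(1+n_j^e)-2\log\Big(2^{p/2-1}\int_0^1\lambda^{(p-1)/2}e^{-\lambda v}\,d\lambda\Big). \tag{10}$$

*It depends on the covariates only through the column spaces of $X^*$ and $(X^*,X)$. For $p=1$ it equals $\Delta\mathrm{PBIC}$.*

**Proof.** Proposition 4.1 gives $\Sigma\preceq L^{-1}$, so the covariance in (9) is positive definite for $0<\lambda<1$. After $\alpha$ is integrated out, $B_{10}$ is the marginal density of $\widehat\beta$ divided by $N(\widehat\beta\mid0,\Sigma)$. Given $\lambda$, we have $\widehat\beta\sim N(0,(L^{-1}+\Sigma)/(2\lambda))$. Since $|L^{-1}+\Sigma|/|\Sigma|=\prod_j(1+n_j^e)$, integration over $\lambda$ gives (10).

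A recoding that preserves the two column spaces changes $\widehat\beta$ to $T^{-1}\widehat\beta$ for some invertible $T$. It changes $\Sigma^{-1}$ to $T^t\Sigma^{-1}T$ and, by (C1), $L$ to $T^tLT$. Every term of (10) is then unchanged. For $p=1$, the last bracket equals $(1-e^{-v})/(\sqrt2\,v)$, as in [4]. □

### 5.2. *The penalty as an expected information*

The sum in (10) has a meaning that does not rest on our five conditions. It is close to twice the largest expected information, in Lindley's sense [16], that the experiment can supply when no single observation has more signal than noise.

**Proposition 5.2.** *Let $Y_i\sim N(x_i^t\beta,\sigma_i^2)$ be independent, with known variances, a design of full rank and no common parameters. Let $K$ be the supremum of the mutual information between $\beta$ and $Y$ over all priors with $\operatorname{Var}(x_i^t\beta)\le\sigma_i^2$ for every $i$. Then*

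$$0\le2K-\sum_j\log(1+n_j^e)\le\frac12\sum_j(n_j^e)^{-2}.$$

**Proof.** Choose coordinates in which $L=\mathrm{Id}$ and $\mathcal I=\operatorname{diag}\{n_j^e\}$. The prior $N(0,\mathrm{Id})$ meets the constraints and has mutual information $\frac12\sum_j\log(1+n_j^e)$. This gives the lower bound.

Now let a prior meeting the constraints have covariance $S$. By (4), $\operatorname{tr}S=\sum_rc_rz_r^tSz_r\le p$. The statistic $\widehat\beta$ is sufficient, and its entropy is at most that of independent normal variables with the same variances. Twice the mutual information is therefore at most

$$\sum_j\log(1+n_j^eS_{jj})\le\sum_j\Big(\log n_j^e+\frac1{n_j^e}+S_{jj}-1\Big)\le\sum_j\Big(\log n_j^e+\frac1{n_j^e}\Big).$$

The upper bound follows from $x\le\log(1+x)+x^2/2$ with $x=1/n_j^e$. □

## 6. Appendix

We show that four of the five conditions are needed in Theorem 2.2(b). We do not know whether (C4) can be omitted.

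**Proposition 6.1.** *Let $p\ge2$ and $1\le k\le p$. For each of (C1), (C2), (C3) and (C5), some rule other than $L$ satisfies the remaining four conditions.*

**Proof.** *Without (C1).* Take either matrix in (2). Conditions (C2)–(C5) hold entry by entry, by Theorem 2.2(a) and the fact that $F\preceq U$ implies $F_{jj}\le U_{jj}$. These matrices are always diagonal, and $L$ is not.

*Without (C2).* Take $\mathcal I/n$. It is an average, so (C1) and (C3)–(C5) are immediate. It differs from $L$ on $(e_1e_1^t,\dots,e_pe_p^t)$.

For the other two cases, let $\mathcal X_0=(e_1e_1^t,\dots,e_pe_p^t,xx^t)$ with $x=(e_1+e_2)/2$. Then $L(\mathcal X_0)=\mathrm{Id}$.

*Without (C3).* Put $\widetilde F_i=L^{-1/2}F_iL^{-1/2}$, and let $\kappa$ be the largest operator norm of a commutator $\widetilde F_i\widetilde F_j-\widetilde F_j\widetilde F_i$. Take $U=L/(1+\kappa)$.

A recoding conjugates all the $\widetilde F_i$ by one orthogonal matrix, which gives (C1). Diagonal designs have $\kappa=0$, which gives (C2), and (5) gives (C4). Adding matrices dominated by $U$ leaves $L$ fixed and cannot decrease $\kappa$, which gives (C5). On $\mathcal X_0$ we have $\kappa>0$, so $U\ne L$.

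*Without (C5).* Let $U$ minimize $\log|U|+\operatorname{tr}(U^{-1}\mathcal I/n)$ among the matrices dominating every $F_i$. In the variable $U^{-1}$, the objective is strictly convex and the feasible set is convex with compact sublevel sets. So there is a unique minimizer, and (C1) follows.

For a diagonal design the minimizer is diagonal, by symmetry. The function $\log u+\mathcal I_{jj}/(nu)$ increases for $u\ge\mathcal I_{jj}/n$, so (C2) holds with $M=\max$. Pooling replaces the two objectives by a convex combination and the two feasible sets by their intersection, which gives (C3). The argument for (5), with this objective in place of the determinant, gives (C4).

On $\mathcal X_0$, the choice $U^{-1}=\mathrm{Id}+s(e_1e_2^t+e_2e_1^t)$ is feasible for all small $s$ of either sign. The objective has derivative $2\mathcal I_{12}/n\ne0$ at $s=0$, so the minimizer is not $L$. □
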